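\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tH}{\widetilde H}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Contraction of the randomized Kaczmarz method for complex phase retrieval: the threshold $8n$ and the optimality of random bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
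The local guarantees for the randomized Kaczmarz algorithm in complex phase retrieval rest on a convexity condition, under which each step reduces the expected squared error throughout a ball whose radius does not depend on the dimension $n$. This paper asks how many measurements this property needs, and which sensing vectors give the best contraction factor $1-L/n$. The threshold is $8n$. With at most $8n$ measurements, no choice of sensing vectors and sampling probabilities keeps $L$ above a positive constant for a fixed fraction of the signals, while $(8+\eps)n$ Gaussian vectors or nine random orthonormal bases suffice. The best constant is computed for both random models. For $K$ random bases with $9\le K\le 50$ it equals $\frac37(1-\frac8K)$, and no tight frame of the same size does better.
\end{abstract}

\section{Introduction}
In phase retrieval, a signal $z\in\C^n$ is to be recovered from the magnitudes
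\[
y_j=|a_j^*z|,\qquad j=1,\dots,m,
\]
where the sensing vectors $a_j\in\C^n$ are known. The data do not see a global phase, so the error of an estimate $x$ is $\dist(x,z)=\min_\theta\|x-e^{\ii\theta}z\|$.

Wei \cite{Wei} adapted the randomized Kaczmarz method for linear systems \cite{SV} to this problem. For real signals, local linear convergence with $m=O(n)$ was proved by Tan and Vershynin \cite{TV} and by Jeong and G\"unt\"urk \cite{JG}. For complex signals, Zhang and Yu \cite{ZY} reduced convergence to a convexity condition on the amplitude loss. They studied it for $m\gtrsim n\log n$ in two models. In the \emph{Gaussian model}, the $a_j$ are independent and uniform on the unit sphere. In the \emph{unitary model}, they are the columns of $K$ independent Haar unitary matrices. Huang and Wang \cite{HW} proved a phase-aligned form of the condition in the Gaussian model for $m\ge C_0n$, with an unspecified constant $C_0$.

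These results are sufficient conditions for particular models. We ask what the condition itself costs when the sensing vectors can be chosen freely.

\subsection{Randomized Kaczmarz algorithm for a general design}
A \emph{design} consists of unit vectors $a_1,\dots,a_m$ and sampling probabilities $p_1,\dots,p_m$. In the two random models $p_j=1/m$. Put
\[
w_j=np_j,\qquad S=\sum_{j=1}^m w_ja_ja_j^*,
\]
so that $\tr S=n$. The design is \emph{isotropic} if $S=I$. Examples are unions of orthonormal bases, coded diffraction patterns with unimodular masks, and tight frames sampled in proportion to their squared norms. A Kaczmarz step draws $j$ with probability $p_j$ and replaces $x$ by
\[
P_jx=x+\Big(y_j\frac{a_j^*x}{|a_j^*x|}-a_j^*x\Big)a_j .
\]
When $a_j^*x=0$, the quotient may be any number of modulus one.

\subsection{Contraction and the convexity condition}
The \emph{contraction constant} $L(z,\rho)$ is the largest real number $L$ such that
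\begin{equation}\label{eq:contraction}
\sum_jp_j\dist^2(P_jx,z)\le\Big(1-\frac Ln\Big)\dist^2(x,z)\quad\text{whenever }\dist(x,z)\le\rho\|z\|.
\end{equation}
Let $f(x)=\sum_jp_j(|a_j^*x|-y_j)^2$. The condition of \cite{ZY}, in the form used in \cite{HW}, is
\begin{equation}\label{eq:convexity}
f(x)+f'_{z-x}(x)+\frac Ln\|x-z\|^2\le0\quad\text{whenever }\|x-z\|\le\rho\|z\|,\ \operatorname{Im}z^*x=0,
\end{equation}
where $f'_v$ is the directional derivative. The restriction $\operatorname{Im}z^*x=0$ is not made in \cite{ZY}, but without it the points $x=e^{\ii\theta}z$ force $L\le0$. Where $f$ is differentiable, the first two terms of \eqref{eq:convexity} equal $\sum_jp_j\|P_jx-z\|^2-\|x-z\|^2$. Thus \eqref{eq:convexity} is the stronger version of \eqref{eq:contraction} in which the phase is not realigned after the step. We prove our lower bounds for \eqref{eq:convexity} and our upper bounds for \eqref{eq:contraction}, so they all apply to both.

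\subsection{Contribution}
\begin{itemize}
\item We bound the contraction constant of every design at almost all signals. A positive constant on a ball of fixed radius requires more than $8n$ measurements. No independence, incoherence or tightness is assumed.
\item We compute the constant in the two random models, and both attain this threshold. This gives the optimal value of the oversampling factor left unspecified in \cite{HW}, and replaces the $O(\log n)$ bases of \cite{ZY} by nine.
\item We show that for $9\le K\le50$, the unitary model has the largest constant among all isotropic designs of its size.
\end{itemize}
To our knowledge, no necessary number of measurements for \eqref{eq:contraction} or \eqref{eq:convexity} was known beyond a dimension count. The closest work is discussed in Section~\ref{sec:compare}.

\subsection{Notation}
We regard complex spaces as real ones, with $\ip uv=\re(u^*v)$. Apart from $\tr S$, traces, ranks and eigenvalues refer to this real structure. We write $\|\cdot\|_F$ for the Frobenius norm and $X_-\succeq0$ for the negative part of a symmetric operator $X$. When all $y_j>0$, let
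\[
\omega_j=\frac{a_j^*z}{y_j},\qquad \xi_j=\omega_ja_j,\qquad Hv=\sum_jw_j\ip{\xi_j}{v}\xi_j .
\]
Then $H\succeq0$, $\tr H=n$ and $H(\ii z)=0$. The eigenvalues of $H$ are $0=\mu_1\le\mu_2\le\dots\le\mu_{2n}$. The letters $C,c$ denote positive constants that may depend on fixed parameters, but not on $n$ or on the design.

\section{Main Result}
Define
\[
L_{\rm U}(K)=\begin{cases}\frac37\big(1-\frac8K\big),&K\le50,\\[3pt] \frac12-\frac{\sqrt{K-1}}K,&K\ge50,\end{cases}
\qquad
L_{\rm G}(\kappa)=\begin{cases}\frac38\big(1-\frac8\kappa\big),&\kappa\le32,\\[3pt] \frac12\big(1-\sqrt{2/\kappa}\big)^2,&\kappa\ge32.\end{cases}
\]

\begin{thm}\label{thm:main}
Let $\delta>0$, and let $\rho_n$ be radii with $\sqrt n\rho_n\to\infty$, for example a constant. Each of the following holds with probability tending to one as $n\to\infty$.

(a) Let $\kappa\ge8$. For any designs with $m\le\kappa n$, and for $z$ uniform on the unit sphere,
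\[
L(z,\rho_n)\le\frac12\Big(1-\frac8\kappa\Big)+\delta .
\]

(b) If moreover the designs are isotropic and $\kappa\le50$, then
\[
L(z,\rho_n)\le\frac37\Big(1-\frac8\kappa\Big)+\delta .
\]

(c) In the unitary model with fixed $K\ge3$, and for any fixed $z\ne0$,
\[
L(z,\rho)\ge L_{\rm U}(K)-\delta\qquad\text{and}\qquad L(z,\rho_n)\le L_{\rm U}(K)+\delta,
\]
where $\rho>0$ depends only on $K$ and $\delta$.

(d) In the Gaussian model with $m/n\to\kappa>2$, statement (c) holds with $\kappa$ and $L_{\rm G}(\kappa)$ in place of $K$ and $L_{\rm U}(K)$.
\end{thm}

For example, nine random bases achieve any $L<1/21$, while no eight bases achieve a positive constant. Contraction gives linear convergence by the argument of \cite[Section 3]{TV}. Suppose that \eqref{eq:contraction} holds with $L>0$ and that $\dist(x^{(0)},z)\le\rho\sqrt{\delta_1}\|z\|$. The squared error, stopped on leaving the ball, is a nonnegative supermartingale. So the iterates leave the ball with probability at most $\delta_1$, and Markov's inequality gives
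\[
\Pr\big(\dist^2(x^{(k)},z)\le\epsilon\dist^2(x^{(0)},z)\big)\ge1-\delta_1-\epsilon^{-1}(1-L/n)^k .
\]

The proof has four steps. Section~\ref{sec:step1} reduces contraction to an inequality for the vectors $\xi_j$ (Theorem~\ref{thm:det}). Section~\ref{sec:step2} derives a necessary condition on the spectrum of $H$ (Theorem~\ref{thm:necessary}). Section~\ref{sec:step3} sharpens it for isotropic designs (Theorem~\ref{thm:isotropic}). Section~\ref{sec:step4} treats the random models (Theorem~\ref{thm:models}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\frac12(1-8/\kappa)<\lambda<\lambda_0<\frac12$. If $L(z,\rho_n)\ge\lambda_0$, then $\mu_2\ge\lambda_0$ by Theorem~\ref{thm:det}. Since $\tr H=n$, Jensen's inequality gives
\[
\frac1n\sum_{p\ge2}\frac{\mu_p}{\mu_p-\lambda}\ge\frac2{1-2\lambda}-o(1).
\]
As $2/(1-2\lambda)>\kappa/4$, this event has vanishing probability by Theorem~\ref{thm:necessary}.

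(b) This follows from Theorem~\ref{thm:isotropic}.

(c), (d) Let $\mu_*$ and $\alpha$ be as in Theorem~\ref{thm:models}, and put $L_*=\sup\{\lambda<\mu_*:\alpha(\lambda)<1/4\}$. The formulas there show that $L_*$ is $L_{\rm U}(K)$ or $L_{\rm G}(\kappa)$. For the lower bound, take $\sigma$ from Theorem~\ref{thm:models}(b) with $\chi=4$ and $\lambda=L_*-\delta/2$. Then apply Theorem~\ref{thm:det} with $\beta$ small and then $\rho$ small, which Theorem~\ref{thm:models}(c) permits.

If $L_*=\mu_*$, the upper bound follows from $L(z,\rho_n)\le\mu_2$. Otherwise take $L_*<\lambda<\lambda_0<\mu_*$. Then $m^{-1}\sum_{p\ge2}\mu_p/(\mu_p-\lambda)\to\alpha(\lambda)>1/4$. Theorem~\ref{thm:necessary} holds for every sequence of designs, hence uniformly over designs, hence for random designs independent of $z$. So $\Pr(L(z,\rho_n)\ge\lambda_0)\to0$ for random $z$, and by unitary invariance for fixed $z$.
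\end{proof}

\section{Step 1: Contraction under a deterministic condition}\label{sec:step1}
For $\chi>1$ and $\sigma>0$, define
\[
W_\chi(\sigma)=\min_{|\cS|\le\sigma m}\ \min_{\|v\|=1,\ \ip{\ii z}v=0}\Big\{\ip v{Hv}-\chi\sum_{j\in\cS}w_j\ip{\xi_j}v^2\Big\}.
\]

\begin{thm}\label{thm:det}
Assume that $\|z\|=1$ and all $y_j>0$. Then $L(z,\rho)\le\mu_2$ for every $\rho>0$. Let $0<\beta\le1/2$, and suppose that $\sum_{j\in\cS}w_jy_j^2>\|S\|\rho^2/\beta^2$ whenever $|\cS|>\sigma m$. Then \eqref{eq:contraction} and \eqref{eq:convexity} hold with $L=W_4(\sigma)-C\beta\|S\|$, where $C$ is absolute.
\end{thm}

The step $P_j$ changes only the component along $a_j$. So for $x=z+d$,
\[
D(z,d):=\sum_jw_j\big(\|x-z\|^2-\|P_jx-z\|^2\big)=\sum_jw_jT(a_j^*z,a_j^*d),
\]
where
\[
T(u,e)=|e|^2-\Big||u|\frac{u+e}{|u+e|}-u\Big|^2 .
\]
In particular $T(u,e)\le|e|^2$ always.

\begin{lemma}\label{lem:scalar}
Let $u\ne0$ and $\omega=u/|u|$.

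(a) $T(u,e)\ge-3\ip\omega e^2$ for all $e$.

(b) $|T(u,e)-\ip\omega e^2|\le C|e|^3/|u|$ if $|e|\le|u|/2$.

(c) For $\eps>0$, we have $T(u,e)\le(-3+9\eps)|e|^2$ if $u/e$ is close enough to $-1/(1+\eps)$.
\end{lemma}
\begin{proof}
We may assume $u=y>0$. Write $u+e=re^{\ii\varphi}$, $p=y-r$ and $q=1-\cos\varphi\in[0,2]$. Then
\[
T=p^2-2ypq=p^2-2p^2q-2prq,\qquad \re e=-(p+rq).
\]
If $p\le0$, then $T\ge0$. If $p>0$, then $T\ge-3p^2-2prq\ge-3(p+rq)^2$. This proves (a). Part (b) follows from $|p|\le|e|$ and $q\le C|e|^2/y^2$. The quotient $T/|e|^2$ depends only on $u/e$. It is continuous at $-1/(1+\eps)$, where it equals $1-4/(1+\eps)^2\le-3+8\eps$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
After a phase rotation, $x=z+d$ with $\ip{\ii z}d=0$ and $\|d\|=\dist(x,z)$. As $d\to0$, we have $P_jx-z=d-\ip{\xi_j}d\xi_j+O(\|d\|^2)$, and the leading term is orthogonal to $\ii z$. Hence $\dist^2(P_jx,z)=\|d\|^2-\ip{\xi_j}d^2+O(\|d\|^3)$, which gives $L(z,\rho)\le\mu_2$.

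Now let $\|d\|\le\rho$ and $\cS=\{j:|a_j^*d|>\beta y_j\}$. Then $\sum_{j\in\cS}w_jy_j^2\le\|S\|\rho^2/\beta^2$, so $|\cS|\le\sigma m$. Using Lemma~\ref{lem:scalar}(a) on $\cS$ and Lemma~\ref{lem:scalar}(b) off $\cS$, we get $D(z,d)\ge(W_4(\sigma)-C\beta\|S\|)\|d\|^2$.
\end{proof}

For the upper bounds we need to know that realigning the phase gains little.

\begin{lemma}\label{lem:align}
Suppose that $\|z\|^2\ge n/2$, $\max_jy_j=O(\log n)$ and $\sum_jw_jy_j^2=O(n\log n)$. Let $x=z+d$ with $\|d\|=O(1)$, $d^*Sd=O(1)$ and $\ip{\ii z}d=O(n^{1/4})$. Then $\dist^2(x,z)=\|d\|^2+o(1)$ and
\[
\sum_jw_j\big(\dist^2(x,z)-\dist^2(P_jx,z)\big)=D(z,d)+o(1).
\]
\end{lemma}
\begin{proof}
For any $x'$ we have $\|x'-z\|^2-\dist^2(x',z)=2\Psi(z^*x')$, where $\Psi(\zeta)=|\zeta|-\re\zeta$. The number $z^*x$ has real part at least $cn$ and imaginary part $O(n^{1/4})$, so $\Psi(z^*x)=o(1)$. The step $P_j$ moves this number by at most $y_j|a_j^*d|=O(\log n)$, through a region where $|\nabla\Psi|=O(n^{-3/4})$. Finally, $\sum_jw_jy_j|a_j^*d|=O(\sqrt{n\log n})$ by the Cauchy--Schwarz inequality.
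\end{proof}

\section{Step 2: A necessary condition for every design}\label{sec:step2}
The constant $L(z,\rho)$ is invariant under scaling of $z$, so in this section and the next we take $z\sim\mathcal{CN}(0,I_n)$. Fix designs with $m\le\kappa n$, radii with $\sqrt n\rho_n\to\infty$, and real numbers $\lambda<\lambda_0$. Let
\[
\cG=\{z:\text{all }y_j>0\text{ and }L(z,\rho_n)\ge\lambda_0\}.
\]
On $\cG$ we have $\mu_2\ge\lambda_0$.

\begin{thm}\label{thm:necessary}
For every $\delta>0$,
\[
\Pr\Big(z\in\cG\ \text{ and }\ \sum_{p\ge2}\frac{\mu_p}{\mu_p-\lambda}\ge\frac m4+\delta n\Big)\to0 .
\]
\end{thm}

The idea is as follows. Reversing the phase of measurement $j$ changes its weight from $w_j$ to $-3w_j$. This destroys the positivity of $H-\lambda$ on $(\ii z)^\perp$ if $w_j\ip{\xi_j}{(H-\lambda)^{-1}\xi_j}>1/4$, and these $m$ numbers add up to the sum in the theorem. In a general design one phase cannot be reversed without disturbing others. We therefore shift the signal by a bounded amount, so that a whole group of phases can be reversed together. A counting argument then transfers the conclusion to the unshifted signal.

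We first regularize $H$. Fix $R>1$ and $0<\tau<1$. Call $j$ \emph{heavy} if $w_j>R$ and \emph{light} if $w_j<1/R$, and let $\cI$ be the set of remaining indices. Let $V$ consist of the vectors $v$ in the spectral subspace of $S$ for $[0,R]$ with $a_j^*v=0$ for all heavy $j$. Its complex codimension is at most $2n/R$. Let $\pi$ be the orthogonal projection onto $V$, and set
\[
c_j=\sqrt{w_j}\,\pi a_j,\qquad A:V\to\C^{\cI},\quad (Av)_j=c_j^*v .
\]
Then $\|A\|^2\le R$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\tau]$ and $1$ on $[2\tau,\infty)$. Let $M_j$ be the real-linear map of $\C$ with matrix $\diag(1,1-\psi(y_j))$ in the basis $(\omega_j,\ii\omega_j)$. It is a smooth Lipschitz function of $a_j^*z$. With $M=\bigoplus_{j\in\cI}M_j$, define on $V$
\[
\tH=A^*MA+\sum_{j\text{ light}}w_j\,\pi a_ja_j^*\pi .
\]
This operator exceeds the compression of $H$ to $V$ by a positive semidefinite operator of trace at most $2m/R+Rn_\tau$. Here $n_\tau=|\{j:y_j<2\tau\}|$, and $\E n_\tau\le4\tau^2m$.

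Fix $\lambda'\in(\lambda,\lambda_0)$. Independently of $R$ and $\tau$, fix a smooth $g:[0,\infty)\to(0,\infty)$ such that $(x-\lambda)g(x)\le1$, with equality for $x\ge\lambda'$. Put
\[
G=g(\tH),\qquad\Gamma=AGA^*,\qquad N=M+3I,\qquad U=N^{-1}-\Gamma .
\]
The operator $\Gamma$ has $2\times2$ real blocks $\Gamma_{ij}$, $i,j\in\cI$. Let $X_{ij}=\|\Gamma_{ij}\|_F$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. So each of $Z=\tH,\Gamma,U$ satisfies
\begin{equation}\label{eq:lip}
\|Z(z)-Z(z')\|_F^2\le C\sum_{j\in\cI}|a_j^*(z-z')|^2 .
\end{equation}
Summing over an orthonormal basis of directions, and using $\|\Gamma\|\le C$, we get
\begin{equation}\label{eq:grad}
\sum_{i,j}\E\big(X_{ij}^2+|\nabla X_{ij}|^2\big)\le Cn .
\end{equation}

For an integer $k\ge1$, join $i,j\in\cI$ by an edge if $|c_i^*c_j|^2+\E X_{ij}^2\ge1/k$. This graph is deterministic and has degrees at most $Ck$. Let $B_k(i)$ be its ball of radius $k$ around $i$. Then $|B_k(i)|\le\Delta_k$ for some $\Delta_k$ independent of $n$. The relation $j\in B_k(i)$ is symmetric and increases with $k$, and it implies $B_k(j)\subset B_{2k}(i)$.

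\begin{lemma}[Neighborhoods]\label{lem:nbhd}
Every subsequence of dimensions has a further subsequence along which the following hold.

(a) There are numbers $\vartheta_k\to0$ such that, for all $l>k$,
\[
\limsup_n\frac1n\sum_i\sum_{j\in B_l(i)\setminus B_k(i)}\E X_{ij}^2\le\vartheta_k .
\]

(b) For $\beta>0$ and $l>\beta^{-2}$,
\[
\sum_i\sum_{j\notin B_l(i)}\E X_{ij}^2\one\{X_{ij}>\beta\}\le\frac{Cn}{\log(l\beta^2)} .
\]

(c) For every $k$ and $\eps>0$ there are deterministic orthogonal projections $Q_i$ onto complex subspaces of $V$ of complex dimension at most $\Delta_k$, with the following properties. For $j\in B_k(i)$ we have $\|c_j-Q_ic_j\|\le\eps$. For $l$ large in terms of $k$ and $\eps$, and $j\notin B_l(i)$, we have $\|Q_ic_j\|\le\eps$.
\end{lemma}

The next lemma is the main step. It says that on $\cG$, the operator $U$ is almost positive semidefinite on almost every bounded neighborhood.

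\begin{lemma}[Local positivity]\label{lem:local}
Fix $k_0\ge1$ and $\delta>0$. Call $i\in\cI$ \emph{exceptional} if $\ip s{Us}\le-\delta$ for some unit vector $s\in\C^{\cI}$ supported on $B_{k_0}(i)$. The number $n_{\rm ex}$ of exceptional indices satisfies $\E[n_{\rm ex}\one_{\cG}]=o(n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Apply Lemma~\ref{lem:local} with $k_0=1$ and a small $\delta'$. If $j\in\cI$ is not exceptional and $y_j\ge2\tau$, then $\tr(M_j\Gamma_{jj})=\ip{\omega_j}{\Gamma_{jj}\omega_j}\le1/4+\delta'$. Therefore
\[
\tr(\tH G)\le(1/4+\delta')m+C_1\big(n/R+Rn_\tau+Rn_{\rm ex}\big),
\]
where $C_1$ depends only on $g$ and $\kappa$. The function $xg(x)$ is bounded, Lipschitz and of bounded variation. By Cauchy interlacing and the monotonicity of eigenvalues, after enlarging $C_1$,
\[
|\tr(Hg(H))-\tr(\tH G)|\le C_1(n/R+Rn_\tau).
\]
On $\cG$, the sum in the theorem equals $\tr(Hg(H))$. Choose $\delta'$ small, $R$ large and then $\tau$ small, and apply Markov's inequality.
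\end{proof}

\subsection{Proof of Lemma~\ref{lem:nbhd}}
(a) Pass to a subsequence along which $n^{-1}\sum_i\sum_{j\in B_k(i)}\E X_{ij}^2$ converges for every $k$. The limits increase with $k$ and are bounded by \eqref{eq:grad}. Let $\vartheta_k$ be the gap between the $k$th limit and their supremum.

(b) The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\E X^2\log(X^2/\E X^2)\le C\E|\nabla X|^2$. Since $x\log x\ge-1$, it gives
\[
\E X^2\log_+(X^2/\E X^2)\le C\E|\nabla X|^2+\E X^2 .
\]
If $j\notin B_l(i)$, then $\E X_{ij}^2<1/l$. So for $X=X_{ij}$ the logarithm exceeds $\log(l\beta^2)$ when $X_{ij}>\beta$. Now sum and use \eqref{eq:grad}.

(c) Let $Q_i$ be the spectral projection of $\sum_{j\in B_k(i)}c_jc_j^*$ for $(\eps^2,\infty)$. The first bound is immediate. If $l>k$ and $j\notin B_l(i)$, then
\[
\|Q_ic_j\|^2\le\eps^{-2}\sum_{j'\in B_k(i)}|c_{j'}^*c_j|^2\le\frac{\Delta_k}{\eps^2l},
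\]
which is at most $\eps^2$ for large $l$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}
It suffices to work along a subsequence given by Lemma~\ref{lem:nbhd}. Let $\eps>0$ be small. We choose, in this order and independently of $n$, a large even $k\ge2k_0$, a large $t$, small $\theta,\beta>0$, and a large even $l>k$.

\emph{A direction of expansion.} Let $i$ be exceptional, with vector $s$, and put $v=GA^*s$. Then $\|v\|\le C$ and $Av=\Gamma s$. The choice of $g$ gives $\ip v{(\tH-\lambda)v}\le\ip s{\Gamma s}$. Also $\ip e{N_je}\ge2\ip{s_j}e-\ip{s_j}{N_j^{-1}s_j}$ for every $e\in\C$. Hence
\begin{equation}\label{eq:direction}
\ip v{\tH v}-\sum_{j\in B_k(i)}\ip{(Av)_j}{N_j(Av)_j}\le\lambda\|v\|^2+\ip s{Us}\le\lambda\|v\|^2-\delta .
\end{equation}

\emph{Admissible indices.} Let $m_{ij}=\sum_{i'\in B_{k_0}(i)}X_{i'j}^2$, so that $|(Av)_j|^2\le m_{ij}$. Let
\[
\Omega_i=\big(B_l(i)\setminus B_k(i)\big)\cup\{j\in\cI\setminus B_l(i):m_{ij}>\beta^2\}.
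\]
Call $i$ \emph{admissible} if
\[
\sum_{j\in\Omega_i}m_{ij}\le\eps,\qquad\max_{j\in B_k(i)}y_j\le t^{1/4},\qquad\sum_{j\in B_{k_0}(i)}|(AG\pi(\ii z))_j|^2\le\sqrt n .
\]
The third condition implies $|\ip{\ii z}v|\le n^{1/4}$.

We check that few indices fail these conditions. If $i'\in B_{k_0}(i)$, then $B_l(i)\setminus B_k(i)\subset B_{2l}(i')\setminus B_{k/2}(i')$, and $B_{l/2}(i')\subset B_l(i)$. Moreover, $m_{ij}$ is at most $\Delta_{k_0}$ times its largest term. So Lemma~\ref{lem:nbhd}(a),(b) gives
\[
\limsup_n\frac1n\E\sum_i\sum_{j\in\Omega_i}m_{ij}\le\Delta_{k_0}\vartheta_{k/2}+\frac{C\Delta_{k_0}^2}{\log(l\beta^2/(2\Delta_{k_0}))}\le\eps^2
\]
by the choice of $k$ and $l$. The second condition fails with probability at most $\Delta_ke^{-\sqrt t}\le\eps/\kappa$. The left sides of the third condition have total expectation $O(n)$. By Markov's inequality, the expected number of inadmissible indices is at most $2\eps n+o(n)$.

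Call $z$ \emph{regular} if $\|z\|^2\ge3n/4$, $\max_jy_j\le\log n$ and $\sum_jw_jy_j^2\le n\log n$. This has probability $1-o(1)$. Since $\eps$ is arbitrary, it remains to show that
\begin{equation}\label{eq:count}
\sum_i\Pr(z\in\cG,\ z\text{ is regular},\ i\text{ is exceptional and admissible})=o(n).
\end{equation}

\emph{Shifting the signal.} Take $Q_i$ from Lemma~\ref{lem:nbhd}(c), with an accuracy much smaller than $\theta/t$. Let $\cN_i$ be a deterministic $\theta$-net of the ball of radius $Ct$ in the range of $Q_i$. Its cardinality is bounded independently of $n$. Since $w_j\ge1/R$ on $\cI$, we have
\begin{equation}\label{eq:far}
|a_j^*h|\le\theta\qquad\text{for }h\in\cN_i,\ j\in\cI\setminus B_l(i).
\end{equation}
Given $v$ as above, there is $h\in\cN_i$ with $\|h-tQ_iv\|\le\theta$. We call such an $h$ a \emph{matching shift}. It satisfies
\begin{equation}\label{eq:near}
|a_j^*h-ta_j^*v|\le2\theta\qquad\text{for }j\in B_k(i).
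\end{equation}

Suppose that $z$ is regular, that $i$ is exceptional and admissible, and that $h$ is a matching shift. We claim that for large $n$, and all $i'\in\cI$ and $h'\in\cN_{i'}$,
\begin{equation}\label{eq:claim}
\sum_{j\in B_l(i')}|(Av)_j|^2\le\eps\quad\Longrightarrow\quad z'':=z+h-h'\notin\cG .
\end{equation}
To prove this, let $d=-(1+\eps)tv$ and $T_j=w_jT(a_j^*z'',a_j^*d)/((1+\eps)t)^2$. We compare $T_j$ with the contribution of $j$ to the left side of \eqref{eq:direction}. For $j\in B_k(i)$ this contribution is $-3|(Av)_j|^2$, and for the other $j\in\cI$ it is $\ip{(Av)_j}{M_j(Av)_j}$.
\begin{itemize}
\item If $j$ is heavy, then $T_j=0$. If $j$ is light, then $T_j\le w_j|a_j^*v|^2$, which is its contribution.
\item Let $j\in B_k(i)\setminus B_l(i')$ and $|a_j^*v|\ge t^{-1/2}$. By \eqref{eq:far}, \eqref{eq:near} and admissibility, $a_j^*z''=ta_j^*v\,(1+O(t^{-1/4}))$. For $t$ large, Lemma~\ref{lem:scalar}(c) gives $T_j\le(-3+9\eps)|(Av)_j|^2$.
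\item Let $j\in\cI$ lie outside $B_l(i)\cup B_l(i')\cup\Omega_i$. Then $|a_j^*z''-a_j^*z|\le2\theta$ and $|a_j^*d|\le2t\sqrt R\beta$. If $y_j\le\tau$, we use $T(u,e)\le|e|^2$ and $M_j=I$. If $y_j>\tau$, we use Lemma~\ref{lem:scalar}(b), with $\theta$ and $t\sqrt R\beta$ much smaller than $\eps\tau$. In both cases $T_j\le\ip{(Av)_j}{M_j(Av)_j}+\eps|(Av)_j|^2$.
\item For every other $j\in\cI$, the term $T_j$ exceeds the contribution by at most $4|(Av)_j|^2$. The sum of $|(Av)_j|^2$ over these $j$ is at most $2\eps+R\Delta_k/t\le3\eps$.
\end{itemize}
Thus $\sum_jT_j\le\lambda\|v\|^2-\delta+C\eps$, with $C$ independent of $\eps,k,t,\theta,\beta,l$. For small $\eps$ we obtain $D(z'',d)\le\lambda\|d\|^2-\delta/2$. Lemma~\ref{lem:align} applies to $z''$ and $d$, and $\|d\|\le\rho_n\|z''\|$ for large $n$. If $z''$ were in $\cG$, we would have $D(z'',d)\ge\lambda_0\|d\|^2-o(1)$, a contradiction. This proves \eqref{eq:claim}.

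\emph{Counting.} For $h\in\cN_i$, let $E_{i,h}$ be the set of points $z+h$ such that $z$ lies in the $i$th event of \eqref{eq:count} and $h$ is a matching shift. Suppose that a point lies in $E_{i,h}$, with vector $v$. If it also lies in $E_{i',h'}$, then \eqref{eq:claim} forces $\sum_{j\in B_l(i')}|(Av)_j|^2>\eps$. At most $\Delta_l\|Av\|^2/\eps$ indices $i'$ have this property. So each point lies in a bounded number of the sets, and
\[
\sum_{i,h}\Pr(z\in E_{i,h})=O(1).
\]
The law of $z+h$ has density $\exp(2\ip hz-\|h\|^2)$ with respect to that of $z$. By the Cauchy--Schwarz inequality, $\Pr(z+h\in E)\le e^{\|h\|^2}\Pr(z\in E)^{1/2}$. There are $O(n)$ pairs $(i,h)$, and $\|h\|=O(1)$. Hence the left side of \eqref{eq:count} is at most
\[
\sum_{i,h}\Pr(z+h\in E_{i,h})\le O(1)\sum_{i,h}\Pr(z\in E_{i,h})^{1/2}=O(\sqrt n).
\]
This completes the proof.\qed

\section{Step 3: Isotropic designs}\label{sec:step3}
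We keep the notation of Section~\ref{sec:step2}.

\begin{thm}\label{thm:isotropic}
Assume that the designs are isotropic, $8\le\kappa\le50$ and $0<\lambda<\lambda_0$. If $\Pr(\cG)$ does not tend to zero, then $\lambda\le\frac37(1-8/\kappa)$.
\end{thm}

Pass to a subsequence along which $\Pr(\cG)\ge c$ and Lemma~\ref{lem:nbhd} holds. Since $S=I$, we have $w_j\le1$, $V=\C^n$ and $H\preceq\tH\preceq I$. The right side of \eqref{eq:lip} is now at most $C\|z-z'\|^2$. By the Gaussian Poincar\'e inequality, a $C$-Lipschitz function $\Phi(z)$ has bounded variance, so
\begin{equation}\label{eq:transfer}
\E\Phi^2\le C\,\E[\Phi^2\one_{\cG}]+C .
\end{equation}
Let $\Pi$ be the spectral projection of $\tH$ for $[0,\lambda')$. On $\cG$, at most one eigenvalue of $\tH$ is below $\lambda_0$. Applying \eqref{eq:transfer} to $\|(\tH-\lambda_0)_-\|_F$ gives
\begin{equation}\label{eq:rank}
\E\rank\Pi=O(1).
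\end{equation}

Let $\Gamma^{(k)}$ and $U^{(k)}=N^{-1}-\Gamma^{(k)}$ be obtained from $\Gamma$ and $U$ by keeping only the blocks $(i,j)$ with $j\in B_k(i)$. Let $\dot M$ and $\ddot M$ be the first two derivatives of $M$ under the rotation $z\mapsto e^{\ii\theta}z$. In the basis $(\omega_j,\ii\omega_j)$,
\[
\dot M_j=\psi(y_j)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\ddot M_j=2\psi(y_j)\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
\]
The first lemma below turns local positivity into a statement about the whole matrix $U^{(k)}$. The second comes from rotating the phase of the signal in one neighborhood only. In both, $C$ does not depend on $k$.

\begin{lemma}\label{lem:psd}
$\limsup_nn^{-1}\E\|U^{(k)}_-\|_F^2\le C\sqrt{\vartheta_k}$.
\end{lemma}

\begin{lemma}\label{lem:rotation}
$\limsup_nn^{-1}\big|\E\tr(\ddot M\Gamma)-\E\tr(\dot M\Gamma^{(k)}\dot M\Gamma^{(k)})\big|\le C\sqrt{\vartheta_k}$.
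\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:isotropic}]
Since $\dot MN^{-1}\dot M$ is block diagonal,
\[
\tr(\dot M\Gamma^{(k)}\dot M\Gamma^{(k)})=\tr\big(\dot MN^{-1}\dot M(2\Gamma-N^{-1})\big)+\tr(\dot MU^{(k)}\dot MU^{(k)}).
\]
Split $U^{(k)}$ into its positive and negative parts. The trace of a product of two positive semidefinite operators is nonnegative, so the last term is at least $-C\sqrt n\|U^{(k)}_-\|_F$. Letting $n\to\infty$ and then $k\to\infty$, Lemmas~\ref{lem:psd} and~\ref{lem:rotation} give
\begin{equation}\label{eq:tangent}
\E\tr\big(\ddot M\Gamma-\dot MN^{-1}\dot M(2\Gamma-N^{-1})\big)\ge-o(n).
\end{equation}

Let $\gamma_j,\gamma_j'$ be the diagonal entries of $\Gamma_{jj}$ in the basis $(\omega_j,\ii\omega_j)$. If $y_j\ge2\tau$, then $N_j=\diag(4,3)$, and the $j$th block contributes
\[
2(\gamma_j'-\gamma_j)-\Big(\frac{2\gamma_j}3+\frac{\gamma_j'}2-\frac16\Big)=\frac{9\gamma_j'-16\gamma_j+1}6
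\]
to \eqref{eq:tangent}. Also, $\sum_j(1/4-\gamma_j)\ge-\tr U^{(k)}_-\ge-\sqrt{2m}\|U^{(k)}_-\|_F$.

Write $\mathrm{err}$ for any quantity bounded in absolute value by $C_1(1/R+\tau^2)n+o(n)$, where $C_1$ depends only on $g$ and $\kappa$. This covers the light indices and those with $y_j<2\tau$. We have shown that
\begin{equation}\label{eq:two}
\E\sum_j(9\gamma_j'-16\gamma_j)\ge-\kappa n+\mathrm{err},\qquad\E\sum_j\gamma_j\le\frac{\kappa n}4+\mathrm{err}.
\end{equation}
Let $b=\E\tr G/n$. It lies between two positive constants that depend only on $g$. By isotropy and \eqref{eq:rank},
\[
\E\sum_j(\gamma_j+\gamma_j')=bn+\mathrm{err},\qquad\E\sum_j\gamma_j=\E\tr(\tH G)+\mathrm{err}=(2+\lambda b)n+\mathrm{err}.
\]
Substitute these into \eqref{eq:two}. Let $n\to\infty$, and then $R\to\infty$ and $\tau\to0$, along sequences on which $b$ converges. The limit $b>0$ satisfies
\[
(9-25\lambda)b\ge50-\kappa,\qquad\lambda b\le\frac\kappa4-2 .
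\]
Since $\kappa\le50$, we have $9-25\lambda\ge0$. Hence $(9-25\lambda)(\kappa/4-2)\ge\lambda(50-\kappa)$, which simplifies to $21\kappa\lambda\le9(\kappa-8)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:psd}}
Write $Y=U^{(k)}$. Then $\|Y\|_F\le C\sqrt n$ and $\|Y\|\le C\Delta_k$. Given $0<\eps<1$, choose a real polynomial $q$ with $|q(x)^2-\max(-x,0)|\le\eps$ for $|x|\le C\Delta_k$. For some $l>k$ independent of $n$, both $q(Y)$ and $q(Y)^2$ are supported on the blocks with $j\in B_l(i)$.

The trace $\tr(Uq(Y)^2)$ is the sum of $\ip s{Us}$ over the columns $s$ of $q(Y)$. The two columns with index $i$ have bounded norm and are supported on $B_l(i)$. Lemma~\ref{lem:local}, with $k_0=l$ and arbitrarily small $\delta$, therefore gives $\E[\one_{\cG}\tr(Uq(Y)^2)]\ge-o(n)$. On the other hand,
\[
\tr(Uq(Y)^2)=\tr(U^{(l)}q(Y)^2)\le-\|Y_-\|_F^2+C\eps n+C\sqrt n\,\|\Gamma^{(l)}-\Gamma^{(k)}\|_F .
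\]
By Lemma~\ref{lem:nbhd}(a), $\E[\one_{\cG}\|Y_-\|_F^2]\le C(\eps+\sqrt{\vartheta_k})n+o(n)$. The function $\|Y_-\|_F$ is $C$-Lipschitz in $z$, so \eqref{eq:transfer} removes the indicator. Finally let $\eps\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:rotation}}
Given $\eps>0$, take $Q_i$ and $l$ from Lemma~\ref{lem:nbhd}(c). Let $\partial_i$ be the derivative along the flow $z\mapsto e^{\ii\theta Q_i}z$ at $\theta=0$. This flow preserves the law of $z$, so
\begin{equation}\label{eq:ibp}
\sum_{i\in\cI}\E\,\partial_i\tr(\dot M_i\Gamma_{ii})=0 .
\end{equation}
We have $\partial_i(a_j^*z)=\ii a_j^*z\,\one\{j\in B_k(i)\}+\zeta_{ij}$, where $\zeta_{ij}$ is a linear form in $z$. Its variance $\sigma_{ij}^2$ is at most $1$, and is at most $R\eps^2$ unless $j\in B_l(i)\setminus B_k(i)$. Consequently
\[
\partial_iM_j=\dot M_j\one\{j\in B_k(i)\}+O(|\zeta_{ij}|),\qquad\partial_i\dot M_i=\ddot M_i+O(|\zeta_{ii}|).
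\]

Write $\partial_iG=-G(\partial_i\tH)G+Z_i$. In an eigenbasis of $\tH$, the derivative of $g(\tH)$ multiplies the entries of $\partial_i\tH$ by the divided differences of $g$. These equal $-g(x)g(x')$ when $x,x'\ge\lambda'$. Hence $(I-\Pi)Z_i(I-\Pi)=0$ and $\|Z_i\|_F\le C\|Q_iz\|$. Let $A_iv=c_i^*v$, so that $\sum_i\|A_i\Pi\|_F^2\le\rank\Pi$. By \eqref{eq:rank}, the total contribution of the $Z_i$ to \eqref{eq:ibp} is at most
\[
C\sum_i\E\big[\|A_i\Pi\|_F\|Q_iz\|\big]\le C(\E\rank\Pi)^{1/2}(m\Delta_k)^{1/2}=o(n).
\]
The remaining part of $\partial_i\Gamma_{ii}$ is $-\sum_j\Gamma_{ij}(\partial_iM_j)\Gamma_{ji}$. So \eqref{eq:ibp} bounds the difference in the lemma by
\[
C\sum_i\E|\zeta_{ii}|+C\sum_{i,j}\E|\zeta_{ij}|X_{ij}^2+o(n).
\]

The first sum is at most $C\eps n$. For the second, let $x_1$ be a standard real Gaussian coordinate. Integration by parts gives $\E(x_1^2-1)X^2=2\E[x_1X\,\partial X/\partial x_1]$, and so $\E x_1^2X^2\le2\E X^2+4\E|\nabla X|^2$. By the Cauchy--Schwarz inequality,
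\[
\E|\zeta_{ij}|X_{ij}^2\le C\sigma_{ij}\big(\E X_{ij}^2\big)^{1/2}\big(\E X_{ij}^2+\E|\nabla X_{ij}|^2\big)^{1/2}.
\]
By \eqref{eq:grad} and Lemma~\ref{lem:nbhd}(a), these terms sum to at most $C(\eps+\sqrt{\vartheta_k})n+o(n)$. Let $\eps\to0$.\qed

\section{Step 4: The Gaussian and unitary models}\label{sec:step4}
By unitary invariance we take $z=e_1$. In the unitary model, put $\kappa=K$.

\begin{thm}\label{thm:models}
Consider the Gaussian model with $m/n\to\kappa>2$, or the unitary model with $K\ge3$.

(a) In probability, the empirical spectral distribution of $H$ converges to a law $\nu$, and $\mu_2$ converges to $\mu_*=\min\operatorname{supp}\nu$. The function
\[
\alpha(\lambda)=\frac2\kappa\int\frac x{x-\lambda}\,d\nu(x)
\]
is an increasing bijection from $(-\infty,\mu_*)$ onto $(0,\alpha_*)$, where
\[
\begin{array}{l|ccc}
&\mu_*&\alpha_*&\text{inverse function}\\[2pt]\hline\\[-9pt]
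\text{Gaussian}&\frac12\big(1-\sqrt{2/\kappa}\big)^2&\sqrt{2/\kappa}&\lambda=\frac{1-\alpha}2\big(1-\frac2{\kappa\alpha}\big)\\[6pt]
\text{unitary}&\frac12-\frac{\sqrt{K-1}}K&\frac2{1+\sqrt{K-1}}&\lambda=\frac{1-\alpha}{2-\alpha}\big(1-\frac2{K\alpha}\big)
\end{array}
\]

(b) If $\lambda<\mu_*$ and $\alpha(\lambda)<1/\chi$, then there is $\sigma>0$ such that $\Pr(W_\chi(\sigma)\ge\lambda)\to1$.

(c) For each $\sigma>0$ there is $c>0$ such that, with probability tending to one, $\|S\|\le4$ and $\sum_{j\in\cS}w_jy_j^2\ge c$ whenever $|\cS|>\sigma m$.
\end{thm}

We group the indices into \emph{blocks}: one block in the Gaussian model, and one block per basis in the unitary model. Within each block, the empirical law of the numbers $ny_j^2$ converges, together with its mean, to the standard exponential law. Also $\|S\|\to(1+\kappa^{-1/2})^2$ in the Gaussian model \cite{BS}, and $S=I$ in the unitary model. This proves (c).

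\subsection{Proof of Theorem~\ref{thm:models}(a)}
\emph{The Gaussian model.} Each $a_j$ is a normalized $\mathcal{CN}(0,I_n/n)$ vector, and the normalizing factors are $1+o(1)$ uniformly in $j$. Omitting them changes $H$ and $W_\chi(\sigma)$ by $o(1)$, so we omit them here and in the proof of (b). On $(\ii z)^\perp$, the matrix with rows $\xi_j$ is then $[y\ \ X]$. Here $X$ is $m\times(2n-2)$, has independent $N(0,1/(2n))$ entries, and is independent of $y$.

By rotation invariance of $X$, we may replace $y$ by a multiple of one more Gaussian column without changing the law of the singular values. The multiplier tends to $\sqrt2$, and enlarging a column cannot decrease the least singular value. The Marchenko--Pastur and Bai--Yin theorems \cite{BS} now give both limits, with $\nu$ the Marchenko--Pastur law of ratio $r=2/\kappa$ scaled by $1/2$.

The Stieltjes transform $s$ of the unscaled law, evaluated at $2\lambda$, satisfies $2\lambda=-1/s+1/(1+rs)$. So $\alpha=r(1+2\lambda s)=rs/(1+rs)$. Eliminating $s$ gives the first row.

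\emph{The unitary model.} Let $V_k$ be the unitary matrix whose columns are the $\xi_j$ of block $k$. Then $V_k^*z=y^{(k)}$ is the real vector of magnitudes in that block. Choose a real orthogonal $O_k$, depending only on $y^{(k)}$, with $O_ke_1=y^{(k)}$. Then $V_kO_k=1\oplus Z_k$. By invariance under the unitaries fixing $z$, the $Z_k$ are independent Haar unitaries of size $n-1$. The real projection onto the span of block $k$ is $v\mapsto(v+V_kV_k^T\bar v)/2$. So $Hz=z$, and on $\{v:z^*v=0\}$,
\[
Hv=\frac v2+\frac1{2K}\sum_{k=1}^KZ_kZ_k^T\bar v .
\]
The eigenvalues there are $\frac12\pm s_p/(2K)$, where the $s_p$ are the singular values of the symmetric matrix $\sum_kZ_kZ_k^T$.

We use strong convergence, meaning convergence in probability of the normalized trace and the norm of every fixed $*$-polynomial. Independent Hermitian Gaussian Wigner matrices, each real or purely imaginary, converge strongly to free semicircular elements \cite{Schultz,BBvH}. By separating real and imaginary parts, the same holds for the family $(X_k,X_k^T)_{k\le K}$, where the $X_k$ are independent GUE matrices.

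Following Collins and Male \cite{CM}, couple $Z_k$ and $X_k$ so that their ordered eigenvectors agree. Then $\|Z_k-\exp(2\pi\ii F_{\rm sc}(X_k))\|\to0$, where $F_{\rm sc}$ is the semicircular distribution function. Hence $(Z_k,Z_k^T)_{k\le K}$ converges strongly to $2K$ free Haar unitaries, and $(Z_kZ_k^T)_{k\le K}$ to $K$ free Haar unitaries.

The symmetrized singular value law of the sum of $K$ free Haar unitaries is the spectral measure of the $K$-regular tree, whose support is $[-2\sqrt{K-1},2\sqrt{K-1}]$ \cite{Kesten}. This gives both limits. The Cauchy transform of that measure at $1/u+(K-1)u$ equals $u/(1-u^2)$, for $0<u<(K-1)^{-1/2}$. Setting $K(1-2\lambda)=1/u+(K-1)u$ gives $\alpha=2u/(1+u)$. Eliminating $u$ gives the second row.\qed

\subsection{Proof of Theorem~\ref{thm:models}(b)}
Work on $(\ii z)^\perp$, where $H-\lambda\succeq cI$ with probability tending to one. Define the positive semidefinite $m\times m$ matrix
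\[
F_{ij}=\frac nm\ip{\xi_i}{(H-\lambda)^{-1}\xi_j}.
\]
Then $W_\chi(\sigma)\ge\lambda$ if and only if every principal submatrix of $F$ of size at most $\sigma m$ has norm at most $1/\chi$.

By (a), $\|F\|\le C$ and $\tr F/m\to\alpha=\alpha(\lambda)$. In the unitary model, the average diagonal entry in each block converges, by strong convergence and polynomial approximation. By symmetry, its limit is also $\alpha$.

Let $O$ be a uniformly random block-diagonal rotation of $\mathbb R^m$ that fixes each $y^{(k)}$. Conditionally on $y$, right multiplication by $O$ preserves the law of the matrix with columns $\xi_j$, by the representations in the proof of (a). So $F$ and $O^TFO$ have the same law. Condition on $F$ and $y$.

For a unit vector $s$ with at most $\sigma m$ nonzero entries, let $s_\parallel$ be its projection onto the span of the $y^{(k)}$. Given $\eps>0$, the convergence of the empirical law and mean of $ny_j^2$ shows that $\|s_\parallel\|^2\le\eps$ for all such $s$, provided that $\sigma$ is small. Averaging over $O$ gives
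\[
\E_O\ip{Os}{FOs}\le\alpha+C\eps+o(1).
\]
The function $O\mapsto\ip{Os}{FOs}$ is $C$-Lipschitz in the Frobenius norm. By concentration on products of special orthogonal groups \cite[Theorem 5.17]{Meckes}, it exceeds its mean by $\eps$ with probability at most $e^{-c\eps^2n}$.

Take an $\eps$-net of the unit sphere on each support. These nets have at most $(3e/(\sigma\eps))^{\sigma m}$ points in total. For small $\sigma$, a union bound shows that all the submatrices have norm at most $(\alpha+C\eps)/(1-2\eps)$, with probability tending to one. This is below $1/\chi$ for small $\eps$.\qed

\section{Discussion}
\subsection{Comparison with existing analysis}\label{sec:compare}
Tan and Vershynin \cite{TV} treat real signals by bounding $\sum_ja_ja_j^T-4\sum_{j\in\cS}a_ja_j^T$ from below, where $\cS$ is a wedge. Theorem~\ref{thm:det} shows that the complex case is governed by the same expression in the vectors $\xi_j\in\mathbb R^{2n}$. Huang and Wang \cite{HW} use the bound $T(u,e)\ge-3|e|^2$, and Lemma~\ref{lem:scalar}(a) sharpens it by removing the imaginary part. They obtain $L=0.03$ with the explicit radius $\rho=0.01$. Our constant is optimal, but our radius is not explicit.

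The two branches of $L_{\rm U}$ and $L_{\rm G}$ have the familiar form of a rank-one perturbation \cite{BN}. At high oversampling the worst direction lies at the edge of the spectrum of $H$. Below $K=50$, or $\kappa=32$, a reversed phase creates an outlier. Averaging diagonal resolvent entries over a frame is an idea used by Batson, Spielman and Srivastava \cite{BSS}. For the real intensity loss with Gaussian data, local convexity at limited sample sizes is studied in \cite{LWW}.

Bounds valid for all designs are known for related quantities. Xia, Xu and Xu \cite{XXX} bound the condition number of the magnitude map. For isotropic designs, the restriction of $H$ to $\{v:z^*v=0\}$ is the Fisher operator studied by Yang, Xiao and Zhu \cite{YXZ}. Those works concern the worst signal, and their quantities do not measure the progress of a Kaczmarz step. Indeed, for $3\le K\le7$ the eigenvalue $\mu_2$ stays bounded away from zero, although $L_{\rm U}(K)<0$.

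\subsection{Step size and initialization}
Consider the relaxed step $x+\eta(P_jx-x)$ with $0<\eta<2$. In the notation of Lemma~\ref{lem:scalar}, $T$ is replaced by $(2\eta-\eta^2)p^2-2\eta ypq$. The same computation bounds this below by $-(2\eta+\eta^2)\ip\omega e^2$, and it equals $(2\eta-\eta^2)\ip\omega e^2$ to second order. So Theorem~\ref{thm:det} holds with $(2\eta-\eta^2)W_\chi$ in place of $W_4$, where $\chi=4/(2-\eta)$. Since $\alpha(0)=2/\kappa$, both random models then contract on a ball of fixed radius when $\kappa>8/(2-\eta)$. For example, five random bases suffice if $\eta<2/5$.

All these guarantees are local. We do not claim that a spectral initialization reaches the ball at these sample sizes. Also, the failure of \eqref{eq:contraction} means that a single step can fail to make progress on average. It does not imply that the algorithm fails to converge.

\subsection{Other designs}
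Two cases of the design problem are not settled here. For designs that are not isotropic, and $8<\kappa\le50$, Theorem~\ref{thm:main} leaves room for a gain of a factor up to $7/6$. For $K>50$, we do not know whether some union of $K$ bases has a larger constant than a random one.

\section{Summary}
For typical complex signals, the randomized Kaczmarz step can contract at a rate $1-L/n$ on a ball of fixed radius, with $L>0$ independent of $n$, only if the oversampling ratio exceeds $8$. This holds for all sensing vectors and sampling probabilities. The Gaussian and unitary models attain the threshold, with constants $L_{\rm G}$ and $L_{\rm U}$. For $9\le K\le50$, no isotropic design with $Kn$ vectors contracts faster than $K$ random orthonormal bases.

\end{document}
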